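# Tight Guarantees for Self-Play in Multiplayer Games via Anchoring

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy learned by self-play may do badly against opponents it did not train with. MacQueen and Wright bounded this loss in $n$-player games within $\delta$ of a constant-sum polymatrix game, assuming that every $2n\delta$-Nash equilibrium of the polymatrix game is subgame stable. We show how far this assumption can be weakened. For unmodified self-play, the radius $2n\delta$ is exactly optimal. However, if any no-regret algorithm is run in $k$ phases, with each player paying a small toll for leaving its previous average strategy, the same bound holds at radius $O(kn^{1/k}\delta)$. One phase recovers the earlier theorem, and logarithmically many give radius $O(\delta\log n)$. We prove a matching lower bound for every schedule of tolls. Finally, self-play in a fitted model removes the dependence on $n$: any radius above $4\delta$ is achievable in polynomial time, while any fixed fraction of $2\delta$ requires exponentially many payoff queries.

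## 1 Introduction

An agent trained by self-play meets its real opponents only after training ends. In two-player constant-sum games this costs little, because the average strategy of a no-regret learner in self-play is nearly maxmin. With more players there is no such protection in general, although self-play has produced superhuman six-player poker (Brown & Sandholm, 2019).

MacQueen & Wright (2023) identified multiplayer games in which some protection survives. Suppose the payoffs are within $\delta$ of a sum of two-player constant-sum subgames. Suppose also that, in every $\epsilon$-Nash equilibrium of this nearby game, nobody can gain more than $\gamma$ in any single subgame. Their main theorem says that if $\epsilon=2n\delta$, a strategy learned by no-regret self-play loses at most $(n-1)\gamma+2\delta$ against arbitrary new opponents.

We call $\epsilon$ the *stability radius*. A smaller radius makes the assumption weaker and permits a smaller $\gamma$. The factor $n$ is therefore costly. Once $2n\delta$ exceeds the range of the payoffs, the assumption constrains every strategy profile in the game.

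We ask what radius is really needed for the same bound, and obtain the following answers.

| Training procedure | Sufficient radius | Insufficient radius |
|---|---|---|
| Unmodified self-play | $2n\delta$ (MacQueen & Wright) | below $2n\delta$ (Proposition 4.1) |
| Anchored, $k\le\ln n$ phases | $O(kn^{1/k}\delta)$ (Theorem 4.4) | $\Omega(kn^{1/k}\delta)$ (Theorem 5.1) |
| Anchored, unlimited phases | $O(\delta\log n)$ (Corollary 4.5) | $\Omega(\delta\log n)$ (Theorem 5.1) |
| Best polynomial-query procedure | above $4\delta$ (Theorem 6.1) | below $2\delta$ (Theorem 6.2) |

Our main result, Theorem 4.4, keeps the algorithm-agnostic character of the earlier theorem. In *anchored self-play*, each player runs an arbitrary no-regret algorithm and uses only its own payoffs, its own past strategies, $n$ and $\delta$. Nobody needs to know the decomposition.

Earlier bounds of this kind lose a factor of $n$. Cai & Daskalakis (2011) and Cai et al. (2016) showed that no-regret play and coarse correlated equilibria yield Nash equilibria in constant-sum polymatrix games. The approximate version multiplies the error by $n$ (MacQueen & Wright, 2023; Park et al., 2023). Hussain et al. (2023) confine Q-learning in nearly zero-sum network games to a neighborhood of size proportional to $n\delta$. Li & Huang (2026) certify multiplayer subgame resolving using a term they bound by $2n\delta$; their guarantee concerns best-response gaps rather than vulnerability.

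Repeated regularization toward the previous solution is an old idea (Rockafellar, 1976), used in self-play by Perolat et al. (2021). Our increasing tolls are closest to recursive regularization (Allen-Zhu, 2018) and its versions for minimax problems and variational inequalities (Chen & Luo, 2024; Ji et al., 2026). Those methods use quadratic penalties. We use total variation, which lets each player's toll absorb that player's own approximation error.

We first recall the earlier guarantee, then analyze anchoring, and finally turn to fitted models. Full proofs are in Appendix A.

## 2 Background

**Normal Form Games.** A game $G$ has a set $N$ of $n\ge2$ players. Player $i$ has a finite set $P_i$ of at most $m$ pure strategies, mixed strategies $S_i=\Delta(P_i)$, and a utility function $u_i$, extended multilinearly to $S=\prod_i S_i$. A profile $s$ is an *$\epsilon$-Nash equilibrium* if $u_i(y_i,s_{-i})-u_i(s)\le\epsilon$ for all $i$ and $y_i\in S_i$.

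We write $d(x_i,y_i)=\frac12\|x_i-y_i\|_1$ for total variation distance. It is a metric, is convex in each argument, and is at most 1. For every affine $f:S_i\to\mathbb R$,

$$f(y_i)-f(x_i)\le(\max f-\min f)\,d(x_i,y_i).\tag{1}$$

**No-Regret Learning.** A learner that plays $x^1,\dots,x^T$ and receives payoff vectors $g^1,\dots,g^T$ has average regret $\max_y\frac1T\sum_t\langle g^t,y-x^t\rangle$. A *no-regret algorithm* makes this at most $o(1)$ on every bounded payoff sequence. For payoffs in $[-1,1]$, Hedge achieves $O(\sqrt{\log m/T})$ (Freund & Schapire, 1997).

A distribution $\mu$ over pure profiles is a *coarse correlated equilibrium* (CCE) if $\mathbb E_{\rho\sim\mu}[u_i(y_i,\rho_{-i})-u_i(\rho)]\le0$ for all $i$ and $y_i$. No-regret self-play approaches the set of CCE. The strategies deployed after training are the marginals $s^\mu$.

**Polymatrix Games.** A *constant-sum polymatrix* (CSP) game $\check G$ has a graph $(N,E)$ and utilities

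$$\check u_i(s)=\sum_{j:\{i,j\}\in E}\check u_{ij}(s_i,s_j),\qquad \check u_{ij}(s_i,s_j)+\check u_{ji}(s_j,s_i)=c_{ij},$$

for constants $c_{ij}$. Let $E_i$ be the set of edges at $i$. In examples, "$i$ pays $j$" adds an amount to $\check u_{ji}$ and subtracts it from $\check u_{ij}$.

We write $\check G\in\mathrm{CSP}_\delta(G)$ if $\check G$ is CSP and $|u_i-\check u_i|\le\delta$ everywhere, for all $i$. If such a game exists, $G$ is *$\delta$-CSP*.

## 3 Vulnerability

The definitions and results of this section are due to MacQueen & Wright (2023).

**Definition 3.1 (Vulnerability).** The vulnerability of a profile $s$ for player $i$ is
$$\mathrm{Vul}_i(s)=u_i(s)-\min_{y_{-i}\in S_{-i}}u_i(s_i,y_{-i}).$$

**Definition 3.2 (Subgame stability).** A CSP game is *$(\epsilon,\gamma)$-subgame stable* if each of its $\epsilon$-Nash equilibria $s$ satisfies $\check u_{ij}(y_i,s_j)-\check u_{ij}(s_i,s_j)\le\gamma$ for all adjacent $i,j$ and all $y_i\in S_i$.

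**Theorem 3.3 (MacQueen & Wright, 2023, Theorem 4.9).** *If $\check G\in\mathrm{CSP}_\delta(G)$ is $(2n\delta,\gamma)$-subgame stable, then every CCE $\mu$ of $G$ has $\mathrm{Vul}_i(s^\mu)\le|E_i|\gamma+2\delta$ for all $i$.*

We reuse the last step of their proof.

**Proposition 3.4.** *If $\check G\in\mathrm{CSP}_\delta(G)$ is $(\epsilon,\gamma)$-subgame stable and $s$ is an $\epsilon$-Nash equilibrium of $\check G$, then $\mathrm{Vul}_i(s)\le|E_i|\gamma+2\delta$ for all $i$.*

The task is thus to train in $G$ and end near an equilibrium of the unknown game $\check G$.

## 4 Guarantees via Anchoring

### 4.1 Vulnerability on a Simple Password Game

We first show why training has to change. Fix $n\ge3$ and $0<\epsilon<2n\delta$. Choose an integer $q$ with $r=2n\delta(1-1/q)>\epsilon$, and let $\lambda=\epsilon/r$ and $M>0$.

In the game *Password*, every player picks one of $q$ passwords. Player 1, the *target*, also picks a bit $c$. Player 2, the *attacker*, also picks a bit $a$. The CSP game $\check G$ has these payments:

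- Every other player whose password equals the target's pays the target $2\delta$.
- The target pays player 3 the amount $rc$.
- *The trap:* the target pays the attacker $Ma(c-\lambda)$, and the attacker pays player 3 the amount $2Ma$.

In $G$, every player additionally receives $\delta$ if all passwords agree and $-\delta$ otherwise.

Choosing $c=1$ costs the target $r$, so an $\epsilon$-Nash equilibrium of $\check G$ uses it with probability at most $\lambda$. An attack then does no harm. A CCE, however, can let the target collect $2\delta$ from every other player through correlation, and this pays for $c=1$. That CCE can use strictly dominated strategies is known (Viossat & Zapechelnyuk, 2013); here all $n$ approximation errors accumulate on one player.

**Proposition 4.1.** *For every $M$, the game $\check G\in\mathrm{CSP}_\delta(G)$ is $(\epsilon,10n\delta)$-subgame stable, and $G$ has a CCE $\mu$ with $\mathrm{Vul}_1(s^\mu)\ge M(1-\lambda)$.*

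Thus, at any radius below $2n\delta$, no function of $n$, $\gamma$ and $\delta$ bounds the vulnerability of all CCE.

### 4.2 Anchored Self-Play

Correlation requires players to vary their strategies during training. We discourage this by charging for movement.

**Definition 4.2 (Anchored CCE).** A finitely supported distribution $\nu$ on $S$ is an *$\eta$-CCE anchored at $z\in S$ with toll $\tau\ge0$* if, for all $i$ and $y_i\in S_i$,

$$\mathbb E_{x\sim\nu}[u_i(y_i,x_{-i})]-\tau d(y_i,z_i)\le\mathbb E_{x\sim\nu}[u_i(x)-\tau d(x_i,z_i)]+\eta .$$

Its marginal profile is $s^\nu=\mathbb E_{x\sim\nu}[x]$.

Any no-regret algorithm computes such a distribution. It is enough to charge $\tau$ for each pure strategy currently played more often than in the anchor.

**Proposition 4.3.** *Suppose that whenever the profile $x$ is played, player $i$'s algorithm receives the payoff vector*
$$\rho_i\mapsto u_i(\rho_i,x_{-i})-\tau\,\mathbf 1[x_i(\rho_i)>z_i(\rho_i)].$$
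*If every player has average regret at most $\eta$, then the uniform distribution on the iterates is an $\eta$-CCE anchored at $z$ with toll $\tau$.*

Anchored self-play repeats this step, moving the anchor each time.

> **Algorithm 1: Anchored self-play**
>
> **Input:** tolls $\tau_1=0$ and $\tau_2,\dots,\tau_k\ge0$; accuracy $\eta\ge0$; any profile $s^0$.
>
> For $t=1,\dots,k$: find an $\eta$-CCE $\nu^t$ of $G$ anchored at $s^{t-1}$ with toll $\tau_t$, and set $s^t=s^{\nu^t}$.
>
> **Return** $s^k$.

We call any such sequence $\nu^1,\dots,\nu^k$ an *$\eta$-run*. The first phase is ordinary self-play, so $s^0$ is irrelevant.

### 4.3 Approximate Constant-Sum Polymatrix Games

**Theorem 4.4.** *Let $G$ be $\delta$-CSP and $k\ge1$. Use the tolls $\tau_t=4\delta(n^{1/k}+1)(t-1)-2\delta$ for $2\le t\le k$, and let*

$$R_k=2\delta\left[(2k-1)n^{1/k}+2k-2\right]+(2k-1)n\eta .$$

*The output $s^k$ of every $\eta$-run is an $R_k$-Nash equilibrium of every $\check G\in\mathrm{CSP}_\delta(G)$, and an $(R_k+2\delta)$-Nash equilibrium of $G$. If some $\check G\in\mathrm{CSP}_\delta(G)$ is $(R_k,\gamma)$-subgame stable, then for all $i$,*

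$$\mathrm{Vul}_i(s^k)\le|E_i|\gamma+2\delta .$$

For $k=1$ and $\eta=0$ we have $R_1=2n\delta$, which recovers Theorem 3.3. With $\eta=0$, two phases give radius $(6\sqrt n+4)\delta$, which is smaller once $n\ge13$.

**Proof idea.** We track the players' total incentive to deviate, net of a price $\sigma$ per unit of distance moved. After the first phase this *excess* is at most about $2n\delta$, at price zero. Because $\check G$ is CSP, the excess at the anchor bounds how far the players can move in total during the next phase. By (1), approximation error creates new excess only in proportion to that movement. Raising the price by $4\delta(b+1)$ therefore divides the excess by $b$. At the end, no player can gain more than the price plus the remaining excess.

**Corollary 4.5.** *With $k=\lceil\ln n\rceil$ and $\eta\le\delta/(2n)$, Theorem 4.4 holds at radius $16\lceil\ln n\rceil\delta$.*

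For utilities in $[-1,1]$ and $0<\delta\le1$, Hedge reaches this accuracy in $\mathrm{poly}(n,1/\delta)\cdot\log m$ iterations. Any upper bound on the distance to $\check G$ may serve as $\delta$. Appendix B extends the result to extensive-form games.

The smaller radius also improves the bound itself. Suppose $\check G$ is $(\epsilon,C\epsilon)$-subgame stable for all $\epsilon$. Theorem 3.3 gives $2C|E_i|n\delta+2\delta$, whereas Corollary 4.5 gives $16C|E_i|\lceil\ln n\rceil\delta+2\delta$. In Password with large $n$ and $\epsilon=16\lceil\ln n\rceil\delta$, the anchored guarantee does not depend on $M$ at all.

## 5 Vulnerability Under Other Toll Schedules

Could different tolls, or many more phases, do better? Define

$$\Lambda_k(n)=\min_{\ell\in\{1,\dots,k\}}\ell\,n^{1/\ell}.$$

This equals $kn^{1/k}$ when $k\le\ln n$, and is always at least $e\ln n$. By using zero tolls until the last $\ell$ phases, Theorem 4.4 achieves radius at most $8\delta\Lambda_k(n)$ with $k$ phases and $\eta=0$. This is optimal up to a constant factor.

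**Theorem 5.1.** *Suppose $\Lambda_k(n)\ge30$ and $\delta>0$, and let $\epsilon=\delta\Lambda_k(n)/60$. For any tolls $\tau_1=0,\tau_2,\dots,\tau_k\ge0$ and any $V>0$, there is an $n$-player game $G$ such that:*

1. *some $\check G\in\mathrm{CSP}_\delta(G)$ is $(\epsilon,18\epsilon)$-subgame stable;*
2. *some $0$-run with these tolls outputs a profile with vulnerability at least $V$ for some player.*

**Proof idea.** We arrange the players in a chain of shrinking groups. Each group moves in one carefully chosen phase. Its move gives the next group an incentive to move, but it also uses its gains from correlation to pay that group to wait. The last group pays the target to enter the trap of Section 4.1.

Like Theorem 3.3, Proposition 4.1 and Theorem 5.1 concern all outcomes permitted by the regret condition. A particular algorithm might avoid the bad outcomes.

## 6 Computing a Strategy with a Fitted CSP Model

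In self-play one learner controls every copy, so it can pool their observations. We now use this to remove $n$ from the radius, at the price of polynomial dependence on $m$. A *payoff query* returns all utilities at one pure profile. The linear program that MacQueen & Wright (2023) use to project a game onto the CSP games reads the whole payoff table, which is exponential in $n$. We fit a model only where self-play leads.

A *model* has utilities $\hat u_i(\rho)=v_i+\sum_{j\ne i}A_{ij}(\rho_i,\rho_j)$, where $A_{ji}(\rho_j,\rho_i)=-A_{ij}(\rho_i,\rho_j)$. Every model is a CSP game. Let the vector $\omega$ list the $v_i$ and the entries of $A_{ij}$ for $i<j$. Then $\hat u_i(\rho_i,s_{-i})$ is linear in $\omega$, and we denote its coefficient vector by $\varphi(i,\rho_i,s)$. The update below is a fixed-step version of the relaxation method of Agmon (1954) and Motzkin & Schoenberg (1954).

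> **Algorithm 2: Fitted self-play**
>
> Start with $\omega=0$ and repeat:
>
> 1. Run Hedge in self-play on the model until all average regrets are at most $\eta/n$. Let $s$ be the average profile.
> 2. By sampling, estimate every $u_i(\rho_i,s_{-i})$ to within $\eta$. Call the estimates $g_i(\rho_i)$.
> 3. If $|\hat u_i(\rho_i,s_{-i})-g_i(\rho_i)|\le\delta+2\eta$ for all $i,\rho_i$, **return** $s$.
> 4. Otherwise take a violating pair, let $\zeta$ be the sign of $\hat u_i(\rho_i,s_{-i})-g_i(\rho_i)$, and set $\omega\leftarrow\omega-\zeta\frac\eta n\varphi(i,\rho_i,s)$.

**Theorem 6.1.** *Let $G$ be $\delta$-CSP with utilities in $[-1,1]$, let $\delta\le1$, and let $\eta,p\in(0,1)$. With probability at least $1-p$, Algorithm 2 uses $\mathrm{poly}(n,m,1/\eta,\log(1/p))$ time and queries, and returns a $(4\delta+7\eta)$-Nash equilibrium $s$ of every $\check G\in\mathrm{CSP}_\delta(G)$. If some such $\check G$ is $(4\delta+7\eta,\gamma)$-subgame stable, this profile has $\mathrm{Vul}_i(s)\le|E_i|\gamma+2\delta$ for all $i$.*

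For small $\eta$, this radius is below $2n\delta$ whenever $n\ge3$ and $\delta>0$. No efficient procedure can improve it by more than a factor of two.

**Theorem 6.2.** *Fix $\kappa\in(0,1)$ and $\delta\in(0,1/3]$. There is an $m$ such that the following holds for all large odd $n$. For every randomized procedure that makes at most $2^{(n-1)/2}$ payoff queries, there is an $n$-player game $G$, with utilities in $[-1,1]$ and at most $m$ pure strategies per player, such that:*

1. *some $\check G\in\mathrm{CSP}_\delta(G)$ is $(2\kappa\delta,\gamma)$-subgame stable, with $(n-1)\gamma+2\delta\le10\delta$;*
2. *with probability at least $1/2$, the output has vulnerability at least $(1-\kappa)/24-2\delta$ for some player.*

For small $\delta$, the vulnerability is a constant although the desired bound is $O(\delta)$. The proof hides an additive function beneath the approximation error, in the spirit of the lower bound of Chierichetti et al. (2015) for approximately modular functions.

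## 7 Conclusion

The factor $n$ in the known guarantee arises because correlation can concentrate every player's approximation error on one player. Anchoring reduces this factor to $\log n$ for any no-regret algorithm, and no fixed schedule of tolls does asymptotically better. Fitting a model removes the factor.

We leave open the exact threshold between $2\delta$ and $4\delta$. We also do not know whether radius $O(\delta)$ is attainable in $\mathrm{poly}(n,1/\delta,\log m)$ iterations.

## Appendix A: Omitted Proofs

### A.1 Proof of Proposition 3.4

For any $y_{-i}$, with sums over the neighbors of $i$,

$$
\begin{aligned}
u_i(s)-u_i(s_i,y_{-i})&\le2\delta+\sum_j\big[\check u_{ij}(s_i,s_j)-\check u_{ij}(s_i,y_j)\big]\\
&=2\delta+\sum_j\big[\check u_{ji}(y_j,s_i)-\check u_{ji}(s_j,s_i)\big]\le2\delta+|E_i|\gamma .
\end{aligned}
$$

The equality holds because each subgame is constant-sum. ∎

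### A.2 Proof of Proposition 4.1

We analyze the trap separately, since we use it again later. A bar denotes expectation under a mixed profile.

**Lemma A.1.** *Let $0<\epsilon<r$, $\lambda=\epsilon/r$ and $M>0$. Consider a CSP game in which a target chooses a bit $c$ and an attacker chooses a bit $a$, in addition to any other choices. The target pays the attacker $Ma(c-\lambda)$, and the attacker pays a third player $2Ma$. Suppose the remaining payments:*

- *do not involve $a$;*
- *total at most $K$ in absolute value on each edge;*
- *give the target exactly $r$ less when $c=1$ than when $c=0$, all else being fixed.*

*Then the game is $(\epsilon,2K+2\epsilon)$-subgame stable.*

*Proof.* Take an $\epsilon$-Nash equilibrium. Resetting $c$ to 0 gains the target $\bar c(r+M\bar a)$, so $\bar c\le\lambda$. Resetting $a$ to 0 gains the attacker at least $M\bar a$, so $M\bar a\le\epsilon$.

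On their common edge, a deviation improves the trap payment by at most $M\bar a\bar c\le\epsilon$ for the target. Since $\bar c\le\lambda$, it improves that payment by at most $M\bar a(\lambda-\bar c)\le\epsilon$ for the attacker. Against the third player, the attacker saves at most $2M\bar a\le2\epsilon$, and the third player cannot affect this payment. The remaining payments add at most $2K$ to any gain on any edge. ∎

In Password we may take $K=2\delta+r$. Then $2K+2\epsilon\le4\delta+8n\delta\le10n\delta$, which proves stability.

Let $\mu$ give all players the same uniformly random password, with $c=1$ and $a=0$. A player other than the target gets $-\delta$ from the password terms of $G$, whether or not its password matches the common one. The choice $a=1$ is strictly dominated. So these players have no profitable deviation.

The target gets $(2n-1)\delta$ from the password terms if it matches and $-\delta$ otherwise. Committing to a fixed password loses $2n\delta(1-1/q)=r$, while changing $c$ saves at most $r$. Hence $\mu$ is a CCE.

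Under $s^\mu$ we still have $c=1$ and $a=0$. Switching $a$ to 1 costs the target $M(1-\lambda)$. ∎

### A.3 Proof of Proposition 4.3

Let $f$ be the indicator vector of $\{\rho_i:x_i(\rho_i)>z_i(\rho_i)\}$. Then $\langle f,x_i-z_i\rangle=d(x_i,z_i)$, and $\langle f,y_i-z_i\rangle\le d(y_i,z_i)$ for all $y_i$. Therefore

$$[u_i(y_i,x_{-i})-\tau d(y_i,z_i)]-[u_i(x)-\tau d(x_i,z_i)]\le\langle u_i(\cdot,x_{-i})-\tau f,\;y_i-x_i\rangle .$$

The average of the right side over the iterates is at most $\eta$. ∎

### A.4 Proof of Theorem 4.4 and Corollary 4.5

Fix $\check G\in\mathrm{CSP}_\delta(G)$. For $y,s\in S$ and $\sigma\ge0$, define

$$B(y,s)=\sum_i[\check u_i(y_i,s_{-i})-\check u_i(s)],\qquad D(y,s)=\sum_i d(y_i,s_i),$$

and define the excess

$$X_\sigma(s)=\max_{y\in S}\,[B(y,s)-\sigma D(y,s)].$$

Expanding over edges gives

$$B(y,s)=\sum_{\{i,j\}\in E}[\check u_{ij}(y_i,s_j)+\check u_{ji}(y_j,s_i)-c_{ij}].$$

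So $B$ is affine in each argument, and the constant-sum property gives $B(y,s)=-B(s,y)$. Taking $y=(y_i,s_{-i})$ in the definition of the excess shows that

$$s\text{ is a }\big(\sigma+X_\sigma(s)\big)\text{-Nash equilibrium of }\check G.\tag{2}$$

**Lemma A.2.** *Let $\nu$ be an $\eta$-CCE of $G$ anchored at $z$ with toll $\tau$, and let $s=s^\nu$.*

1. *If $\tau=0$, then $X_0(s)\le2n\delta+n\eta$.*
2. *If $\tau=\sigma+2\delta+4\delta b$ with $\sigma\ge0$ and $b\ge1$, then $X_{\tau+2\delta}(s)\le X_\sigma(z)/b+2n\eta$.*

*Proof.* Let $x\sim\nu$ and $W=\mathbb E\,D(x,z)$. Convexity gives $D(s,z)\le W$. The function $(\check u_i-u_i)(\cdot,x_{-i})$ is affine with values in $[-\delta,\delta]$, so (1) gives

$$\check u_i(y_i,x_{-i})-\check u_i(x)\le u_i(y_i,x_{-i})-u_i(x)+2\delta\,d(y_i,x_i).$$

Sum over $i$, take expectations, and apply Definition 4.2. For every $y$,

$$B(y,s)=\mathbb E\,B(y,x)\le\tau D(y,z)-\tau W+2\delta\,\mathbb E\,D(y,x)+n\eta .$$

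Since $D\le n$, claim 1 follows.

For claim 2, use $\mathbb E\,D(y,x)\le D(y,z)+W$ to obtain

$$B(y,s)\le(\tau+2\delta)D(y,z)-(\tau-2\delta)W+n\eta .\tag{3}$$

We apply (3) twice. First take $y=z$ and use the antisymmetry of $B$:

$$(\tau-2\delta)W\le B(s,z)+n\eta\le X_\sigma(z)+\sigma D(s,z)+n\eta\le X_\sigma(z)+\sigma W+n\eta .$$

Thus $4\delta bW\le X_\sigma(z)+n\eta$. Next, for arbitrary $y$, substitute $D(y,z)\le D(y,s)+W$ into (3):

$$B(y,s)-(\tau+2\delta)D(y,s)\le4\delta W+n\eta\le\frac{X_\sigma(z)+n\eta}{b}+n\eta .$$

Maximizing over $y$ proves claim 2. ∎

Now let $b=n^{1/k}$ and $\sigma_t=4\delta(b+1)(t-1)$. For $t\ge2$, the tolls satisfy $\tau_t=\sigma_{t-1}+2\delta+4\delta b$ and $\tau_t+2\delta=\sigma_t$. Apply claim 1 to the first phase and claim 2 to each later phase:

$$X_{\sigma_k}(s^k)\le\frac{2n\delta}{b^{k-1}}+(2k-1)n\eta=2\delta b+(2k-1)n\eta .$$

Adding $\sigma_k$ to the right side gives $R_k$. By (2), $s^k$ is an $R_k$-Nash equilibrium of $\check G$. Passing from $\check G$ to $G$ changes each deviation gain by at most $2\delta$. Proposition 3.4 gives the vulnerability bound.

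For the corollary, $k=\lceil\ln n\rceil$ gives $b\le e$, so $R_k\le4(e+1)k\delta+k\delta\le16k\delta$. ∎

### A.5 Proof of Theorem 5.1

By scaling payoffs and tolls, assume $\delta=1$. Let $r=\Lambda_k(n)/30\ge1$, so that $\epsilon=r/2$, and let $L=2r+1$.

**Selecting phases.** Set $t_0=0$. For $h=1,2,\dots$, let

$$\theta_h=\min\big(\{r\}\cup\{\tau_t:t_{h-1}<t\le k\}\big).$$

If $\theta_h=r$, stop, and set $\ell=h-1$ and $t_{\ell+1}=k+1$. Otherwise let $t_h$ be the last phase whose toll is at most $\theta_h+\frac12$. Note that $t_h>t_{h-1}$.

We have $0=\theta_1<\dots<\theta_{\ell+1}=r$, with $\theta_{h+1}>\theta_h+\frac12$ for $h<\ell$. Also $1\le\ell\le k$, and

$$\tau_t\ge\theta_{h+1}\ \text{ for } t>t_h,\qquad\qquad\theta_h\le\tau_{t_h}\le\theta_h+\tfrac12 .\tag{4}$$

**Players.** Let $w_h=2(\theta_{h+1}-\theta_h)$ for $h<\ell$, and let $w_\ell=L$. Then $1\le w_h\le L$ and $\sum_h w_h\le5r$. Create groups $N_1,\dots,N_{\ell+1}$ of sizes $n_{\ell+1}=1$ and $n_h=\lceil2w_h\rceil n_{h+1}$. The single member of $N_{\ell+1}$ is the target. Add one attacker.

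Each ratio $n_h/n_{h+1}$ lies in $[2,3w_h]$. By the AM–GM inequality, the number of players is at most

$$2n_1\le2(15r/\ell)^\ell\le(30r/\ell)^\ell\le n .$$

Add isolated players with one strategy each to reach exactly $n$.

**Payoffs.** Each group member $j$ chooses $(c_j,p_j,q_j)\in\{0,1\}\times\{\pm1\}^2$, and the attacker chooses a bit $a$. In $\check G$, each $j\in N_h$ pays each $j'\in N_{h+1}$ the amount

$$\frac{\theta_{h+1}c_jc_{j'}+Lp_jq_{j'}}{n_h}\quad\text{if }h<\ell,\qquad\qquad\frac{-rc_{j'}+Lp_jq_{j'}}{n_\ell}\quad\text{if }h=\ell .$$

Add the trap with $\lambda=\frac12$ and $M=2V$, using a member of $N_1$ as the third player. Lemma A.1 with $K=4r$ shows that $\check G$ is $(\epsilon,18\epsilon)$-subgame stable.

In $G$, each $j\in N_h$ with $h\le\ell$ also receives a bonus $p_jp_{\pi(j)}$, where $\pi(j)$ is another member of $N_h$. Thus $\check G\in\mathrm{CSP}_1(G)$.

**Marginals.** For $0\le h\le\ell$, define a profile $z^h$ as follows. All signs are independent and uniform, and $a=0$. Members of $N_g$ with $g\le\ell$ choose $c=\mathbf 1[g\le h]$, and the target chooses $c=\mathbf 1[h=\ell]$.

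We construct a run with $s^t=z^h$ for $t_h\le t<t_{h+1}$. Its output is $z^\ell$, where switching $a$ to 1 costs the target $M/2=V$.

Utilities in $G$ are sums of pairwise terms. A fixed strategy therefore earns the same against $\nu^t$ as against its marginal profile $z^h$. Against $z^h$ all sign terms vanish. The target earns $-r\bar c$. A member of $N_g$ with $g\le\ell$ earns $\alpha_g\bar c$, where $\bar c$ is its own probability of choosing 1 and

$$\alpha_g=\theta_g\mathbf 1[g\le h+1]-\theta_{g+1}\frac{n_{g+1}}{n_g}\mathbf 1[g<h].$$

Here and below we omit the constant $r/n_\ell$ that members of $N_\ell$ receive when $h=\ell$. Note that $|\alpha_g|\le\theta_h$ for $g\le h$, that $\alpha_{h+1}=\theta_{h+1}$ when $h<\ell$, and that $\alpha_g=0$ for $g>h+1$. Changing $\bar c$ by some amount requires moving at least that far in $d$. The attacker always stays at its anchor, which is dominant, so it needs no further checking.

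**Phases with $t_h<t<t_{h+1}$.** Let $\nu^t$ be the point mass on the anchor $z^h$. By (4), $\tau_t\ge\theta_{h+1}\ge|\alpha_g|$, so no member of $N_1,\dots,N_\ell$ gains by moving. The target is best responding if $h<\ell$, and faces a toll of at least $r$ if $h=\ell$.

**Phase $t=t_h$, for $1\le h\le\ell$.** The anchor is $z^{h-1}$. Let $\nu^t$ draw a uniform sign $\xi$ and play $z^h$ with two changes: members of $N_h$ set $p=\xi$, and members of $N_{h+1}$ give $q$ the mean $\xi w_h/L$. The marginal profile is $z^h$. We compare payoffs net of tolls, using (4).

- *Members of $N_h$.* Each receives $\theta_h$ and a bonus of 1. It pays $w_hn_{h+1}/n_h\le\frac12$ to the next group and a toll of $\tau_t\le\theta_h+\frac12$. Its net payoff is nonnegative. A deviation nets at most $(\theta_h-\tau_t)\bar c\le0$.
- *Members of $N_{h+1}$, when $h<\ell$.* Each receives $w_h$ and is at distance $w_h/(2L)$ from its anchor. Since $\tau_t\le L$, it nets at least $w_h/2=\theta_{h+1}-\theta_h$. A deviation nets at most $(\theta_{h+1}-\tau_t)\bar c\le\theta_{h+1}-\theta_h$.
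- *The target, when $h=\ell$.* It nets $L-r-\tau_t\ge0$. A deviation nets at most 0.
- *All other group members.* They stay at their anchors. The target, when $h<\ell$, is best responding. The others have $|\alpha_g|\le\theta_h\le\tau_t$.

Every phase therefore satisfies Definition 4.2 with $\eta=0$. ∎

### A.6 Proof of Theorem 6.1

Fix $\check G\in\mathrm{CSP}_\delta(G)$, so that $|\check u_i|\le2$, and fix a pure profile $\rho^0$. Then $\check G$ is represented by the model $\omega^*$ with $v_i=\check u_i(\rho^0)$, with $A_{ij}=\check u_{ij}-\check u_{ij}(\rho_i^0,\rho_j^0)$ on edges, and with $A_{ij}=0$ elsewhere. On an edge,

$$A_{ij}(\rho_i,\rho_j)=[\check u_{ij}(\rho_i,\rho_j)-\check u_{ij}(\rho_i,\rho_j^0)]-[\check u_{ji}(\rho_j^0,\rho_i)-\check u_{ji}(\rho_j^0,\rho_i^0)].$$

The first bracket is the change in $\check u_i$ when only $j$ moves. The second is the change in $\check u_j$ when only $i$ moves. Hence $|A_{ij}|\le8$, and

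$$\|\omega^*\|_2^2\le4n+64\tbinom n2m^2\le32n^2m^2 .$$

Also $\|\varphi(i,\rho_i,s)\|_2^2=1+\sum_{j\ne i}\|s_j\|_2^2\le n$.

Let $U=\lceil32n^3m^2/\eta^2\rceil$. By Hoeffding's inequality, $O(\eta^{-2}\log(nmU/p))$ queries per estimate make all estimates in the first $U+1$ iterations accurate, with probability at least $1-p$. Assume this event, so that $|g_i(\rho_i)-\check u_i(\rho_i,s_{-i})|\le\delta+\eta$.

At an update, $\zeta\langle\omega-\omega^*,\varphi\rangle>(\delta+2\eta)-(\delta+\eta)=\eta$. So $\|\omega-\omega^*\|_2^2$ falls by at least $2\eta^2/n-\eta^2/n=\eta^2/n$, and there are at most $U$ updates. Moreover $\|\omega\|_2\le2\|\omega^*\|_2$ throughout. Model payoffs are thus polynomially bounded, and step 1 takes polynomial time.

By Theorem 4.4 with $k=1$ and $\delta=0$, step 1 yields an $\eta$-Nash equilibrium of the model. On termination, $|\hat u_i(\rho_i,s_{-i})-\check u_i(\rho_i,s_{-i})|\le2\delta+3\eta$ for all $i$ and $\rho_i$. Hence $s$ is a $(4\delta+7\eta)$-Nash equilibrium of $\check G$. The sampling event does not depend on $\check G$, so this holds for every $\check G\in\mathrm{CSP}_\delta(G)$. Proposition 3.4 completes the proof. ∎

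### A.7 Proof of Theorem 6.2

Let

$$\epsilon=2\kappa\delta,\qquad r=(1+\kappa)\delta,\qquad\lambda=\epsilon/r,\qquad M=\tfrac13,\qquad\alpha=(\delta-r/2)/M .$$

Then $\alpha>0$ and $1-\lambda\ge(1-\kappa)/2$. Choose an integer $q\ge16/(1-\lambda)$ with $q^\alpha\ge8$, and set $m=q+1$. Let $n=2h+1$ with $h\ge\max(2,M/\delta)$.

**The CSP game.** There are a target, $h$ attackers and $h$ banks. The target picks $\rho_0\in\{1,\dots,q\}$, attacker $j$ picks $\rho_j\in\{0,\dots,q\}$, and each bank has one strategy. For a secret $\beta\in\{1,\dots,q\}^{h+1}$, write

$$c=\mathbf 1[\rho_0\ne\beta_0],\qquad a_j=\mathbf 1[\rho_j\ne0],\qquad v_j=\mathbf 1[\rho_j=\beta_j],\qquad v=\frac1h\sum_{j=1}^h v_j .$$

In $\check G_\beta$, the target pays each bank $r(c-\frac12)/h$ and pays attacker $j$ the amount $Mv_j(c-\lambda)/h$. Attacker $j$ pays each bank $2Ma_j/h$. All utilities lie in $[-1,1]$.

In an $\epsilon$-Nash equilibrium, the target's deviation to $\beta_0$ shows that $\bar c\le\lambda$. Attacker $j$'s deviation to 0 shows that $M\bar v_j\le M\bar a_j\le\epsilon$. Deviation gains are therefore at most:

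- $r\bar c/h\le\epsilon/h$ on a target–bank edge;
- $2M\bar a_j/h\le2\epsilon/h$ on an attacker–bank edge;
- $M\bar v_j/h\le\epsilon/h$ on a target–attacker edge, using $\bar c\le\lambda$.

So $\check G_\beta$ is $(\epsilon,\gamma)$-subgame stable with $\gamma=2\epsilon/h$, and $(n-1)\gamma+2\delta=4\epsilon+2\delta\le10\delta$.

**Hiding the secret.** Let $G_0$ contain only the attackers' payments to the banks. It does not depend on $\beta$. Let $G_\beta$ agree with $G_0$ on pure profiles with $v\le\alpha$, and with $\check G_\beta$ elsewhere.

When $v\le\alpha$, the games $G_0$ and $\check G_\beta$ differ by at most $r/2+M\alpha=\delta$ for the target, $M/h\le\delta$ for an attacker, and $r/(2h)\le\delta$ for a bank. Thus $\check G_\beta\in\mathrm{CSP}_\delta(G_\beta)$.

Draw $\beta$ uniformly and run the procedure on $G_0$. Its queries and its output $s$ are independent of $\beta$. By a union bound over sets of attackers, each query has $v>\alpha$ with probability at most $2^hq^{-\alpha h}\le4^{-h}$. There are at most $2^h$ queries. So with probability at least $1-2^{-h}\ge\frac34$, the run on $G_\beta$ with the same random choices is identical.

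Under $s$, both $1-\bar c$ and $\bar v$ have expectation at most $1/q$ over $\beta$. By Markov's inequality, each exceeds $(1-\lambda)/2$ with probability at most $\frac18$. With probability at least $\frac12$, the two runs agree and neither quantity exceeds this value.

In that event, let every attacker $j$ switch to $\beta_j$. The target's utility in $\check G_\beta$ falls by

$$M(1-\bar v)(\bar c-\lambda)\ge\frac{1-\lambda}{12}\ge\frac{1-\kappa}{24}.$$

Its utility in $G_\beta$ falls by at least this amount minus $2\delta$. By averaging, some fixed $\beta$ makes the procedure fail with probability at least $\frac12$. ∎

## Appendix B: Extensive-Form Games

Anchored self-play can be run without forming the normal form. In a game of perfect recall, replace $S_i$ by the sequence-form polytope $\{x\ge0:C_ix=e_i\}$. Its description is linear in the size of the game tree, and utilities are multilinear on these polytopes (von Stengel, 1996). Let $\check G$ have constant-sum edge utilities that are affine in each argument, as in the poly-EFGs of MacQueen & Wright (2023). Define

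$$d(x_i,y_i)=\max\Big\{\langle f,x_i-y_i\rangle:\ \max_{S_i}\langle f,\cdot\rangle-\min_{S_i}\langle f,\cdot\rangle\le1\Big\}.$$

On a simplex this is total variation. In general it is a metric, is convex in each argument, is at most 1, and satisfies (1). These are the only properties of $d$ used in Appendix A.4. Theorem 4.4 and Corollary 4.5 therefore hold with the same constants.

Proposition 4.3 also holds, with the indicator vector replaced by a maximizer $f$ for $d(x_i,z_i)$. By linear programming duality, the constraint on $f$ holds exactly when there are vectors $v,v'$ with $C_i^\top v'\le f\le C_i^\top v$ and $e_i^\top(v-v')\le1$. Each player can thus compute its toll by a linear program of size polynomial in the game tree.
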